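\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\E{\mathcal{E}}
\def\F{\mathbb{F}}
\def\p{\mathbf{p}}
\def\fix{\operatorname{fix}}
\def\Dual{\textup{\textsc{Dual}}}

\begin{document}

\title{From the primary decomposition of a neural ideal to its canonical form:\\ a polynomial-time reduction to monomial duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The canonical form of a neural ideal lists the minimal relationships that a neural code imposes on receptive fields. Curto, Itskov, Veliz-Cuba and Youngs obtain it from the primary decomposition, by a procedure that can take exponential time even when both lists are short. How much work is really needed? Let $n$ be the number of neurons and $N$ the combined length of the two lists. We show that, for every code, either complete list can be computed from the other in deterministic time polynomial in $n$ and $N$, given a subroutine that tests duality of square-free monomial ideals. With a recent algorithm for that test, the total time is $n^{O(1)}N^{O(\sqrt{\log N/\log\log N})}$, whatever the number of codewords. Equivalently, the prime implicates of an arbitrary Boolean function can be computed from the complete list of its prime implicants within the best bound known for monotone functions. The main step is a criterion that recognizes the canonical form by polynomially many equalities of monomial ideals.
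\end{abstract}

\tableofcontents

\section{Introduction}

A neural code records which groups of neurons fire together. If each neuron responds to a region of a stimulus space, its \emph{receptive field}, then the code constrains these regions. Some intersections must be empty, and others must be covered by further receptive fields. Curto, Itskov, Veliz-Cuba and Youngs \cite{CIVY} proved that the minimal constraints of this kind are exactly the elements of the \emph{canonical form} of the neural ideal. They also gave an algorithm that finds the canonical form from the primary decomposition of the ideal.

Their algorithm multiplies together one generator from each minimal prime, in all possible ways, and then discards the redundant products. The number of products can be exponentially larger than both the input and the output. This raises the following question.
\medskip

\noindent{\bf Question:} \textit{How quickly can the canonical form be obtained from the primary decomposition, if time is measured against the lengths of the two lists?}
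\medskip

Write $N$ for the combined length of the lists and $n$ for the number of neurons. When the code is a simplicial complex, the neural ideal is a Stanley--Reisner ideal, and the question becomes the classical problem of monotone dualization. Fredman and Khachiyan \cite{FK} solved that problem in time $n^{O(1)}N^{o(\log N)}$. A preprint of December 2026 \cite{fast} lowers the exponent of $N$ to $O(\sqrt{\log N/\log\log N})$. Both results concern monotone functions. A general neural ideal involves $x_i$ as well as $1-x_i$, and treating these as independent variables can create exponentially many spurious generators (Section~\ref{sec:beyond}).

For general codes, earlier algorithms start from a different input. The method of Petersen et al.\ \cite{Sage} reads the codewords one at a time. Ribas Ripoll \cite{Ribas} reduces explicitly listed one-hot codes to a single monotone dualization. If a code is given by a decision tree, and in particular if its codewords are listed, then its canonical form can be found in time polynomial in the input and output sizes; see de Colnet and Marquis \cite{dCM}. These inputs can be much larger than $N$. The number of codewords can be exponential in $N$. A decision tree of size $n^{O(\log^2N)}$ always exists, by a theorem of Ehrenfeucht and Haussler \cite{EH}, but size $N^{\Omega(\log N)}$ is sometimes necessary \cite{JRSW}.

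In this article we prove that \emph{the general problem reduces in polynomial time to the monomial one} (Theorem~\ref{thm:main}). The bound of \cite{fast} therefore holds for all neural ideals, and for both directions of the conversion. Nothing is assumed about the code, but the input list must be complete. Behind the reduction is a criterion (Theorem~\ref{thm:criterion}) which complements the description of the canonical form in \cite{CIVY}. That description says when a single relation belongs to the canonical form. The criterion says when a list of relations is the whole canonical form.

Several of our tools come from elsewhere. The consensus rule is due to Blake and Quine (see \cite{CH}). Viewing an arbitrary Boolean function through monotone functions with shifted origins is the idea of Bshouty's monotone theory \cite{Bshouty}. Growing two dual lists together is the joint generation method of \cite{BI,GK}. Our shifts are chosen by a form of weighted majority voting \cite{LW} in which voters may abstain \cite{FSSW}, and our use of forced coordinates resembles the critical clause argument of \cite{PPZ}. The new point is that polynomially many shifts suffice, and that they can be found efficiently.

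Section~\ref{sec:background} recalls the objects involved and shows why the obvious reduction fails. Section~\ref{sec:tools} introduces saturated lists and test words. Section~\ref{sec:main} contains the criterion, the algorithm and an example. The longer proofs are collected in the Appendix.

\section{Background \& Motivation}\label{sec:background}

\subsection{Preliminaries}

Let $n\ge1$ and $[n]=\{1,\dots,n\}$. A \emph{code} is a set of words $\C\subseteq\{0,1\}^n$. A \emph{motif} is an element $a\in\{0,1,*\}^n$. It \emph{fixes} the coordinates in $\fix(a)=\{i\mid a_i\ne *\}$, and it determines an \emph{interval}
$$V_a=\{v\in\{0,1\}^n\mid v_i=a_i\text{ for all }i\in\fix(a)\}.$$
We use the same terms for a motif and its interval. A motif $a$ \emph{agrees} with a word $v$ on $S\subseteq[n]$ if $a_i\in\{v_i,*\}$ for all $i\in S$. Two motifs \emph{conflict} at $i$ if they fix $i$ to different values. Two intervals are disjoint exactly when they conflict somewhere.

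To a motif $a$ we attach a prime ideal and a \emph{pseudo-monomial} of $\F_2[x_1,\dots,x_n]$:
$$\p_a=\langle x_i-a_i\mid i\in\fix(a)\rangle,\qquad f_a=\prod_{a_i=1}x_i\prod_{a_j=0}(1-x_j).$$
The \emph{neural ideal} is $J_\C=\langle f_v\mid v\in\{0,1\}^n\setminus\C\rangle$. Its \emph{canonical form} $CF(J_\C)$ consists of the pseudo-monomials in $J_\C$ that are minimal under divisibility.

Suppose that $\C$ is the code of receptive fields $U_1,\dots,U_n$ in a nonempty space $X$. The main theorem of \cite{CIVY}, Theorem 4.3 there, states that $f_b\in CF(J_\C)$ exactly when
$$\bigcap_{b_i=1}U_i\ \subseteq\ \bigcup_{b_j=0}U_j$$
holds and no index can be dropped from it. Here the empty intersection is $X$. Computing $CF(J_\C)$ thus means computing the minimal receptive field structure.

We will work with the following dictionary.
\begin{itemize}
\item The irredundant primary decomposition of $J_\C$ is the intersection of its minimal primes. These are the $\p_a$ for which $V_a$ is a maximal interval in $\C$ \cite[Lemma 5.3 and Theorem 5.4]{CIVY}.
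\item $CF(J_\C)$ consists of the $f_b$ for which $V_b$ is a maximal interval in the complement of $\C$. Indeed, $f_b=\sum_{v\in V_b}f_v$ is the indicator function of $V_b$, so $f_b\in J_\C$ exactly when $V_b\cap\C=\emptyset$. Moreover, $f_b$ divides $f_{b'}$ exactly when $V_b\supseteq V_{b'}$.
\end{itemize}
For the empty code there are no minimal primes, and $CF(J_\C)=\{1\}$. The identity for $f_b$ also shows that any ideal generated by pseudo-monomials is the neural ideal of its zero set. Our results therefore apply to all such ideals. In Boolean terms, the two lists are the prime implicants and the prime implicates of the indicator function of $\C$.

\subsection{The monomial case}

The problem $\Dual$ takes two families $\mathcal H,\mathcal K$ of subsets of $[n]$ and asks whether
$$\bigcap_{H\in\mathcal H}\langle x_i\mid i\in H\rangle=\Big\langle\prod_{i\in S}x_i\ \Big|\ S\in\mathcal K\Big\rangle .$$
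Equivalently, it asks whether the sets that meet every member of $\mathcal H$ are exactly those that contain a member of $\mathcal K$. This is trivial if a family is empty or contains the empty set. Otherwise, once non-minimal members are deleted, it is the usual duality test for two irredundant monotone formulas.

\begin{theorem}[\cite{fast}]\label{thm:fast}
An instance of $\Dual$ with $n$ variables and at most $N$ sets, where $N\ge16$, can be decided deterministically in time $n^{O(1)}N^{O(\sqrt{\log N/\log\log N})}$.
\end{theorem}

\noindent We use this theorem only as a subroutine. The reduction itself does not depend on it.

\subsection{Beyond monomial ideals}\label{sec:beyond}

A natural first attempt is to replace each $1-x_i$ by a new variable $x_i'$ in every minimal prime, and then to intersect the resulting monomial ideals. This produces the factor ideal of \cite{RMS}. Unfortunately, that ideal can be far larger than the canonical form.
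\medskip

\noindent{\bf Example.} Take neurons $0,1,\dots,2k$, and group the last $2k$ into $k$ pairs. Let $w_i\in\{0,1\}^{2k}$ be the indicator word of the $i$-th pair, and set
$$\C=\{(0,w)\mid w\neq\mathbf 0\}\ \cup\ \{(1,\mathbf 0),(1,w_1),\dots,(1,w_k)\}.$$
There are $3k+1$ maximal intervals in $\C$. After the substitution, their primes are
$$\langle x_0',x_1,\dots,x_{2k}\rangle,\qquad \langle x_0,x_j'\rangle\quad(1\le j\le 2k),$$
and, for each pair $\{j,l\}$, the ideal generated by $x_j'$, $x_l'$ and all $x_m$ with $m\notin\{0,j,l\}$. The canonical form has $2k^2+1$ elements. These are $\prod_{j=0}^{2k}(1-x_j)$, the products $x_0x_j(1-x_l)$ where $\{j,l\}$ is a pair, and the products $x_0x_jx_l$ where $j$ and $l$ lie in different pairs.

Now choose one index $j_i$ from each pair. The monomial $x_0x_0'x_{j_1}'\cdots x_{j_k}'$ lies in all the primes above, and no proper divisor of it does. So the factor ideal has at least $2^k$ minimal generators. On this code the algorithm of \cite{CIVY} forms at least $4^k$ products, and there are more than $4^k$ codewords.
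\medskip

We will instead use many monomial ideals, each involving only one of $x_i$ and $1-x_i$ for every $i$. There are $2^n$ ways to make these choices, and the task is to select a few of them.

\section{Saturated lists and test words}\label{sec:tools}

\subsection{Saturated lists}

For a list (that is, a set) of motifs $\A$, write $V(\A)=\bigcup_{a\in\A}V_a$.

\begin{definition}
The list $\A$ is \emph{saturated} if every interval contained in $V(\A)$ is contained in a single member of $\A$.
\end{definition}

Suppose that two motifs $a,b$ conflict at exactly one coordinate $i$. Their \emph{consensus} has $*$ in position $i$, and elsewhere it fixes precisely the values fixed by $a$ or by $b$. Its interval lies in $V_a\cup V_b$. The following classical fact makes saturation easy to check.

\begin{lemma}[Blake, Quine]\label{lem:consensus}
A list is saturated if and only if each consensus of two members is contained in a member.
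\end{lemma}

\begin{proof}
Necessity is clear. Suppose that $\A$ is not saturated, and let $Q\subseteq V(\A)$ be a minimal interval that lies in no member. Then $Q$ is not a single word, so we can split it in half along a free coordinate $i$. The halves lie in members $a$ and $b$. Neither member contains $Q$, so they conflict at $i$. Every other value fixed by $a$ or $b$ is also fixed by $Q$. Their consensus therefore exists and contains $Q$, and so it lies in no member.
\end{proof}

\subsection{The cost of a word}

Given lists $\A$ and $\B$, let $\E$ be the set consisting of
\begin{itemize}
\item the members of $\A\cup\B$;
\item the motifs obtained from such a member by changing one entry to $*$;
\item the $2n+1$ motifs that fix at most one coordinate.
\end{itemize}
Then $3\le|\E|\le(n+1)(|\A|+|\B|+2)$. Put $s=\lceil\log_2|\E|\rceil$, so that $s\ge2$.

We read a word $y\in\{0,1\}^n$ from left to right, and let the motifs in $\E$ vote on each letter. Every motif starts with weight $1$. At position $i$ we do the following.
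\begin{itemize}
\item[(i)] Let $W$ be the total weight. For $\beta\in\{0,1\}$, let $W^\beta$ be the total weight of the motifs $e$ with $e_i=\beta$. The \emph{default} letter is the $\beta$ with the larger $W^\beta$, or $0$ in case of a tie. Put $\rho=\min(W^0,W^1)/W$.
\item[(ii)] If $y_i$ is the default, set $c_i(y)=0$. Otherwise let $c_i(y)$ be the positive integer $\ell$ with $32^{-\ell}<\rho\le32^{1-\ell}$.
\item[(iii)] Multiply the weight of each $e$ with $e_i=y_i$ by $2^{c_i(y)}$. Set the weight of each $e$ with $e_i=1-y_i$ to zero. Leave the other weights unchanged.
\end{itemize}
The two motifs that fix only $i$ still have weight $1$ when position $i$ is reached. Hence $1/W\le\rho\le1/2$, and the procedure is well defined. The \emph{cost} of the first $j$ letters is
$$L_j(y)=c_1(y)+\dots+c_j(y),$$
and it depends only on those letters.

\begin{lemma}\label{lem:cost}
The following hold for every $j\in[n]$.
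\begin{itemize}
\item[(a)] If $e\in\E$ agrees with $y$ on $[j]$, then $\sum_{i\in\fix(e)\cap[j]}c_i(y)\le s+L_j(y)/16$.
\item[(b)] If $L_{j-1}(y)\le16s$, then $c_j(y)\le s$.
\item[(c)] At most $2^{s+6L}$ words of length $j$ have cost at most $L$.
\end{itemize}
\end{lemma}

\noindent We prove this in Section~\ref{sec:proof-cost}.

\begin{definition}
The set of \emph{test words} of the two lists is
$$Y(\A,\B)=\{y\in\{0,1\}^n\mid L_n(y)\le21s\}.$$
\end{definition}

By Lemma~\ref{lem:cost}(c), there are at most $2^{127s}\le(2|\E|)^{127}$ test words. The same bound holds for the prefixes of any given length that have cost at most $21s$. Costs never decrease along a word, and by part (a) the weights attached to these prefixes are integers with $O(s)$ bits. A depth-first search therefore constructs $Y(\A,\B)$ in time polynomial in $n$, $|\A|$ and $|\B|$. We have not tried to optimize the exponent, and we make no claim of practical efficiency.

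\section{How to obtain the canonical form from monomial ideals}\label{sec:main}

We first give the criterion for completeness, then turn it into an algorithm, and finish with an example.

\subsection{A criterion for completeness}

Fix a word $y$. Put $z_i=x_i$ if $y_i=1$, and $z_i=1-x_i$ if $y_i=0$. The pseudo-monomials that do not vanish at $y$ are exactly the square-free monomials in $z_1,\dots,z_n$. For a list $\A$, define two square-free monomial ideals in these variables:
$$I_y(\A)=\bigcap_{a\in\A}\langle z_i\mid a_i=1-y_i\rangle,\qquad M_y(\A)=\langle f_a\mid a\in\A,\ y\in V_a\rangle .$$
For instance, if $V(\A)=\C$ and $y$ is the all-ones word, then $I_y(\A)$ is the Stanley--Reisner ideal of the smallest simplicial complex containing $\C$. Other choices of $y$ give the same construction after exchanging firing and silence for some neurons. An equality $I_y(\A)=M_y(\B)$ is an instance of $\Dual$ with at most $|\A|+|\B|$ sets.

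\begin{theorem}\label{thm:criterion}
Let $\A$ and $\B$ be saturated lists with $V(\A)\cap V(\B)=\emptyset$. Then $V(\A)\cup V(\B)=\{0,1\}^n$ if and only if
\begin{equation}\label{eq:tests}
I_y(\A)=M_y(\B)\quad\text{and}\quad I_y(\B)=M_y(\A)\qquad\text{for every }y\in Y(\A,\B).
\end{equation}
\end{theorem}

\noindent The proof occupies Section~\ref{sec:proof-criterion}. For neural ideals the theorem takes the following form.

\begin{corollary}\label{cor:complete}
Let $\{\p_a\mid a\in\A\}$ be some of the minimal primes of $J_\C$, and let $\{f_b\mid b\in\B\}\subseteq CF(J_\C)$. Both lists are complete if and only if both are saturated and \eqref{eq:tests} holds.
\end{corollary}

\begin{proof}
Complete lists are saturated and together cover $\{0,1\}^n$, so they satisfy \eqref{eq:tests}. Conversely, Theorem~\ref{thm:criterion} gives $V(\A)=\C$ and $V(\B)=\{0,1\}^n\setminus\C$. By saturation, each maximal interval of either set lies in a member of the corresponding list, and so equals that member.
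\end{proof}

\subsection{An algorithm for converting between the two lists}

The algorithm consults the code only through two kinds of \emph{interval query}: ``is $Q\subseteq\C$?'' and ``is $Q\cap\C=\emptyset$?'' If the primary decomposition is given, both are easy to answer. The first asks whether $Q$ lies in one of the listed intervals, and the second asks whether $Q$ conflicts with all of them. If the canonical form is given, the two roles are exchanged.

To \emph{enlarge} an interval inside $\C$, or inside its complement, we go once through its fixed coordinates and release each one if the interval then stays inside that set. This yields a maximal interval after at most $n$ queries.
\medskip

\noindent{\bf Conversion algorithm}
\medskip

\noindent{\bf Input:} The minimal primes of $J_\C$, or $CF(J_\C)$, or access to interval queries for $\C$.
\medskip

\noindent{\bf Output:} Both the minimal primes of $J_\C$ and $CF(J_\C)$.

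\begin{itemize}
\item[Step 1:] Let $\A$ hold the motifs of the given minimal primes, and $\B$ those of the given canonical form. A list that is not given starts empty.
\item[Step 2:] While two members of one list have a consensus that lies in no member of that list, enlarge the consensus and append the result to that list.
\item[Step 3:] Construct $Y(\A,\B)$ and check \eqref{eq:tests}. If it holds, return $\{\p_a\mid a\in\A\}$ and $\{f_b\mid b\in\B\}$.
\item[Step 4:] Otherwise find a word $v\notin V(\A)\cup V(\B)$, one letter at a time, by applying Theorem~\ref{thm:criterion} to restrictions of the lists. Ask whether $v\in\C$. Enlarge $\{v\}$ inside $\C$ or its complement, and append the result to $\A$ or $\B$, respectively. Go to Step 2.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\C\subseteq\{0,1\}^n$ be any code. Let $P$ be the number of minimal primes of $J_\C$, let $K=|CF(J_\C)|$, and put $N=\max(P+K,16)$.
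\begin{itemize}
\item[(a)] Given either of the two complete lists, the algorithm computes the other deterministically in $(nN)^{O(1)}$ steps, where a call to $\Dual$ counts as one step. Every call has at most $n$ variables and at most $N$ sets.
\item[(b)] Given only interval queries, it computes both lists within the same bound, using at most $(n+1)(P+K)$ queries.
\item[(c)] With the subroutine of Theorem~\ref{thm:fast}, the total running time, apart from answering the queries in \textup{(b)}, is
$$n^{O(1)}\,N^{O\left(\sqrt{\log N/\log\log N}\right)}.$$
\end{itemize}
\end{theorem}

\noindent The proof, including the details of Step 4, is in Section~\ref{sec:proof-main}. It shows that the work needed to find each new element is bounded in terms of the lists found so far. In particular, the first $k$ elements of the canonical form can be obtained from the primary decomposition within the same bounds, with $K$ replaced by $k$.

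\subsection{Comparison to the monomial case}

Since Theorem~\ref{thm:main}(a) is a reduction, other results on $\Dual$ carry over as well.

\begin{corollary}\label{cor:equivalence}
\begin{itemize}
\item[(a)] The canonical form of every neural ideal can be computed from its minimal primes in time $(nN)^{O(1)}$ if and only if $\Dual$ has a polynomial-time algorithm.
\item[(b)] Fix $r$. If every element of $CF(J_\C)$ has degree at most $r$, or if every minimal prime of $J_\C$ has height at most $r$, then either list can be computed from the other in time $(nN)^{O_r(1)}$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) One direction is Theorem~\ref{thm:main}(a). For the other, take an instance $(\mathcal H,\mathcal K)$ with non-minimal members deleted. Then $\mathcal H$ lists the minimal primes of a Stanley--Reisner ideal, whose canonical form is its set of minimal monomial generators \cite[Lemma 4.4]{CIVY}. Run the assumed algorithm for the time allowed for an output of length $|\mathcal K|$, and accept exactly when it has returned $\mathcal K$.

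(b) In every call, one of the two families consists of sets of size at most $r$. Such instances of $\Dual$ are solvable in polynomial time \cite{EG}.
\end{proof}

Lower bounds for the monomial case also apply to the general one. Kobayashi, Kurita and Wasa \cite{KKW} rule out an exponent $o(\sqrt{\log N/\log\log N})$ for $\Dual$ if the Exponential Time Hypothesis holds. None of our results relies on that hypothesis.

The completeness of the input list is a real restriction. Given arbitrary pseudo-monomial generators, deciding whether they generate the unit ideal is the unsatisfiability problem for formulas in conjunctive normal form. The unit ideal has $P+K=1$. A quasi-polynomial bound in the input and output sizes would therefore give a quasi-polynomial algorithm for satisfiability.

\subsection{An example}

Consider $\C=\{000,001,011,111\}$, the code of three nested receptive fields. Its minimal primes are given by $\A=\{00{*},\,0{*}1,\,{*}11\}$. Suppose that so far we know only the relation $x_1(1-x_2)$, so that $\B=\{10{*}\}$. Both lists are saturated. With only three neurons, every word is a test word by Lemma~\ref{lem:cost}(b).

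At $y=111$ we have $I_y(\A)=M_y(\B)=0$, so the Stanley--Reisner ideal reveals nothing missing. At $y=010$ we have $z_2=x_2$ and $z_3=1-x_3$, and
$$I_y(\A)=\langle z_2\rangle\cap\langle z_3\rangle\cap\langle z_3\rangle=\langle x_2(1-x_3)\rangle,\qquad M_y(\B)=0.$$
The test fails, and some word is uncovered. One such word is $010$, which enlarges to ${*}10$. Step 2 then adds the consensus $1{*}0$ of $10{*}$ and ${*}10$. The lists now cover all eight words, so
$$CF(J_\C)=\{x_1(1-x_2),\ x_2(1-x_3),\ x_1(1-x_3)\}.$$
These are the relations $U_1\subseteq U_2$, $U_2\subseteq U_3$ and $U_1\subseteq U_3$.

\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem:cost}}\label{sec:proof-cost}

Let $W_j$ be the total weight after $j$ letters. Then $W_0\le2^s$. Also $W_j\ge1$, because the motif ${*}\cdots{*}$ keeps weight $1$.

A default letter removes the lighter side of the vote, so it multiplies the total weight by exactly $1-\rho$. A letter of cost $\ell\ge1$ removes the heavier side, which has weight at least $\rho W$, and multiplies the lighter side by $2^\ell$. It therefore multiplies the total weight by at most
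\begin{equation}\label{eq:growth}
1+(2^\ell-2)\rho\ \le\ 2^{\ell/16}.
\end{equation}
To check this inequality, note that the left side is $1$ for $\ell=1$. For $\ell\ge2$ it is at most $1+(2^\ell-2)32^{1-\ell}\le17/16\le2^{1/8}$. It follows that
\begin{equation}\label{eq:weight}
W_j\le2^{s+L_j(y)/16}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
(a) After $j$ letters, the weight of $e$ is $2$ raised to the sum in question. This weight is at most $W_j$, so \eqref{eq:weight} applies.

(b) Suppose that $\ell=c_j(y)\ge1$. Then $32^{\ell-1}\le1/\rho\le W_{j-1}\le2^{2s}$. Hence $\ell\le1+2s/5$, which is at most $s$ because $s\ge2$.

(c) Generate a random word by choosing, at each position, the default letter with probability $1-\rho$ and the other letter with probability $\rho$. Let $\pi_j$ be the probability of the prefix $y_1\cdots y_j$. We claim that
$$\pi_j\ge W_j\,2^{-s-6L_j(y)}.$$
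This holds for $j=0$. A default letter multiplies both sides by $1-\rho$. A letter of cost $\ell\ge1$ multiplies the left side by $\rho>2^{-5\ell}$. By \eqref{eq:growth}, it multiplies the right side by at most $2^{\ell/16-6\ell}\le2^{-5\ell}$. This proves the claim. Each word of length $j$ and cost at most $L$ thus has probability at least $2^{-s-6L}$, and these probabilities sum to at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}\label{sec:proof-criterion}

Call a word \emph{uncovered} if it lies outside $V(\A)\cup V(\B)$. We do not need a test word that is itself uncovered. The following weaker property is enough.

\begin{proposition}\label{prop:hit}
Let $\A$ and $\B$ be saturated lists with $V(\A)\cap V(\B)=\emptyset$, and suppose that some word is uncovered. Then there is an interval $Q$ that contains an uncovered word, contains a test word, and is disjoint from at least one of $V(\A)$ and $V(\B)$.
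\end{proposition}

The idea is to follow the default letters for as long as they lead to an uncovered word. If this forces many departures from the default, then the members of the lists that force them predict most of the values that $Q$ has to fix afterwards. Those values are therefore cheap.

\begin{proof}
For a word or interval $Q$ that fixes the coordinate $t$, let $Q^t$ be the result of flipping that coordinate.
\medskip

\noindent\emph{Part 1: an uncovered word.} Build a word $u$ from left to right so that each prefix extends to an uncovered word, using the default letter whenever this is possible. Then $u$ is uncovered, and
\begin{equation}\label{eq:forced}
\text{if }c_t(u)>0,\text{ then no word beginning with }u_1,\dots,u_{t-1},1-u_t\text{ is uncovered.}
\end{equation}
If $L_n(u)<16s$, then $u$ is a test word and we may take $Q=\{u\}$. Otherwise let $j$ be the first index with $L_j(u)\ge16s$, and put $L=L_j(u)$. By Lemma~\ref{lem:cost}(b),
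$$16s\le L\le17s.$$
Let $R=\{t\le j\mid c_t(u)>0\}$. Define a probability measure on $[n]$, supported on $R$, by
$$\mu(S)=\frac1L\sum_{t\in S\cap R}c_t(u).$$
By Lemma~\ref{lem:cost}(a), any $e\in\E$ that agrees with $u$ on $[j]$ satisfies
\begin{equation}\label{eq:small}
\mu(\fix(e))\le\frac sL+\frac1{16}\le\frac18.
\end{equation}
Erasing one entry of a member of $\A\cup\B$ gives a motif in $\E$. Consequently, for any $t$,
\begin{equation}\label{eq:small-one}
\text{if }e\in\A\cup\B\text{ agrees with }u\text{ on }[j]\setminus\{t\},\text{ then }\mu(\fix(e)\setminus\{t\})\le\tfrac18.
\end{equation}

\noindent\emph{Part 2: the interval.} By \eqref{eq:forced}, each word $u^t$ with $t\in R$ lies in $V(\A)$ or in $V(\B)$. Everything so far is symmetric in the two lists, so we may assume that
$$\mu\{t\in R\mid u^t\in V(\B)\}\ge\tfrac12.$$
For an interval $Q$ that contains $u$ and fixes all of $[j]$, put
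$$T(Q)=\{t\in R\mid Q^t\cap V(\A)=\emptyset\}.$$
Call such an interval \emph{admissible} if $Q\cap V(\A)=\emptyset$ and $\mu(T(Q))\ge1/2$. The interval $\{u\}$ is admissible, since $V(\A)$ and $V(\B)$ are disjoint. Let $Q$ be an admissible interval that is maximal under inclusion, and write $T=T(Q)$. It remains to find a test word in $Q$.

Let $t\in T$. By \eqref{eq:forced}, no word of $Q^t$ is uncovered. Since $Q^t$ misses $V(\A)$, it lies in $V(\B)$. As $\B$ is saturated, we can choose $b^{(t)}\in\B$ whose interval contains $Q^t$. In other words,
\begin{equation}\label{eq:bt}
\fix(b^{(t)})\subseteq\fix(Q),\quad\text{and }b^{(t)}\text{ agrees with }u\text{ on }[n]\setminus\{t\}.
\end{equation}

\noindent\emph{Part 3: each later coordinate of $Q$ is fixed by most of the $b^{(t)}$.} Let $i\in\fix(Q)$ with $i>j$, and set $T_0=\{t\in T\mid i\notin\fix(b^{(t)})\}$. We claim that
\begin{equation}\label{eq:claim}
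\mu(T_0)\le\tfrac16.
\end{equation}
Let $D$ be the interval obtained from $Q$ by releasing coordinate $i$. For $t\in T_0$ we have $\fix(b^{(t)})\subseteq\fix(D)$, and the interval of $b^{(t)}$ contains $D^t$. In particular $T_0\subseteq T(D)$. By the maximality of $Q$, the interval $D$ is not admissible. There are two cases.

\begin{itemize}
\item[Case 1:] $D$ meets $V_a$ for some $a\in\A$. Then $a$ agrees with $u$ on $\fix(D)$, which contains $[j]$. Let $t\in T_0$. The motifs $a$ and $b^{(t)}$ have disjoint intervals, so they conflict at a coordinate of $\fix(b^{(t)})\subseteq\fix(D)$. By \eqref{eq:bt}, that coordinate can only be $t$. Thus $T_0\subseteq\fix(a)$, and \eqref{eq:small} gives $\mu(T_0)\le1/8$.

\item[Case 2:] The set $S=R\setminus T(D)$ has $\mu(S)>1/2$. Note that $S\cap T_0=\emptyset$. For each $r\in S$, choose $a^{(r)}\in\A$ whose interval meets $D^r$. Then $a^{(r)}$ agrees with $u$ on $\fix(D)\setminus\{r\}$. For $r\in S$ and $t\in T_0$, the motifs $a^{(r)}$ and $b^{(t)}$ conflict at a coordinate of $\fix(D)$, and this can only be $r$ or $t$. Hence
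$$t\in\fix(a^{(r)})\setminus\{r\}\qquad\text{or}\qquad r\in\fix(b^{(t)})\setminus\{t\}.$$
Sum $\mu(\{r\})\mu(\{t\})$ over all pairs $(r,t)\in S\times T_0$. By \eqref{eq:small-one}, the pairs of the first kind contribute at most $\mu(S)/8$, and those of the second kind at most $\mu(T_0)/8$. Therefore
$$\mu(S)\mu(T_0)\le\frac{\mu(S)+\mu(T_0)}8.$$
Dividing by $\mu(S)>1/2$ gives $\mu(T_0)\le\frac18+\frac14\mu(T_0)$, so $\mu(T_0)\le1/6$.
\end{itemize}
This proves \eqref{eq:claim}. Since $\mu(T)\ge1/2$, we obtain
\begin{equation}\label{eq:heavy}
\mu\{t\in T\mid i\in\fix(b^{(t)})\}\ge\tfrac23\,\mu(T)\qquad\text{for all }i\in\fix(Q)\text{ with }i>j.
\end{equation}

\noindent\emph{Part 4: a test word in $Q$.} Build $y$ from left to right. Set $y_i=u_i$ if $i\in\fix(Q)$, and otherwise let $y_i$ be the default letter after $y_1\cdots y_{i-1}$. Then $y\in Q$. The first $j$ letters of $y$ are those of $u$, so $L_j(y)=L$. Put $L'=\sum_{i>j}c_i(y)$. Only coordinates fixed by $Q$ contribute to this sum.

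Let $t\in T$. By \eqref{eq:bt}, erasing entry $t$ of $b^{(t)}$ gives a motif in $\E$ that agrees with $y$ on all of $[n]$. Since $t\le j$, Lemma~\ref{lem:cost}(a) yields
$$\sum_{i>j,\ i\in\fix(b^{(t)})}c_i(y)\le s+\frac{L+L'}{16}.$$
Average this over $t\in T$ with weights $\mu(\{t\})/\mu(T)$. Using \eqref{eq:heavy} and $L\le17s$, we get
$$\frac23L'\le s+\frac{17s+L'}{16}.$$
Hence $L'\le99s/29<4s$, and $L_n(y)=L+L'\le21s$. So $y$ is a test word.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Fix a word $y$. For $S\subseteq[n]$, let $z_S=\prod_{i\in S}z_i$, and let $Q_S$ be the interval that contains $y$ and fixes exactly $S$. The definitions give
\begin{align*}
z_S\in I_y(\A)&\iff Q_S\cap V(\A)=\emptyset,\\
z_S\in M_y(\B)&\iff Q_S\subseteq V_b\text{ for some }b\in\B.
\end{align*}
Both ideals are generated by square-free monomials in the $z_i$. They are therefore equal exactly when these two conditions hold for the same sets $S$.

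Suppose that the lists cover $\{0,1\}^n$. Then $Q_S$ misses $V(\A)$ exactly when $Q_S\subseteq V(\B)$. By saturation, this happens exactly when $Q_S$ lies in a member of $\B$. Thus $I_y(\A)=M_y(\B)$ for every $y$, and the other equality follows by symmetry.

Suppose instead that some word is uncovered. Take $Q$ as in Proposition~\ref{prop:hit}, and a test word $y\in Q$. By symmetry we may assume that $Q$ misses $V(\A)$. With $S=\fix(Q)$ we have $Q=Q_S$, so $z_S\in I_y(\A)$. But $Q$ contains an uncovered word, so $z_S\notin M_y(\B)$. Hence \eqref{eq:tests} fails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

\begin{proof}
Throughout the algorithm, $\A$ consists of maximal intervals of $\C$, and $\B$ of maximal intervals of its complement. An appended interval is always new, because it contains a consensus or a word that lay in no member of its list. So there are at most $P+K$ additions. After Step 2 both lists are saturated, by Lemma~\ref{lem:consensus}. By Corollary~\ref{cor:complete}, Step 3 then stops exactly when both are complete.

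We now justify Step 4. To \emph{restrict} a list to a prefix $v_1\cdots v_i$, keep the motifs that agree with the prefix and delete their first $i$ entries. The restricted list covers precisely those suffixes that complete the prefix to a word of the original union. Restriction clearly preserves the disjointness of the two unions. It also preserves saturation: an interval in the restricted union, with the prefix attached, lies in a member of the original list, and that member survives the restriction.

Theorem~\ref{thm:criterion}, applied to the restricted lists, therefore decides whether a prefix of length less than $n$ extends to an uncovered word. For a prefix of length $n$ we check this directly. When Step 4 is reached, the empty prefix has such an extension. At each position we try the letter $0$, and take the letter $1$ if this fails. After $n$ such decisions we have an uncovered word.

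Between consecutive additions, and after the last one, the algorithm examines at most $|\A|^2+|\B|^2$ pairs for a consensus and applies Theorem~\ref{thm:criterion} at most $n+1$ times. Each application constructs its test words in time polynomial in $n$ and the current lengths of the lists. It makes two calls to $\Dual$ per test word, each with at most $n$ variables and at most $|\A|+|\B|\le N$ sets.

An addition uses at most $n$ interval queries for the enlargement, and one more in Step 4. No other step uses any. This proves (b). When one of the complete lists is given, each query takes time polynomial in $n$ and the length of that list, which proves (a). Finally, (c) follows by running the algorithm of Theorem~\ref{thm:fast} on each of the $(nN)^{O(1)}$ calls.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CIVY} C. Curto, V. Itskov, A. Veliz-Cuba and N. Youngs. The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes. \emph{Bull. Math. Biol.} 75 (2013), 1571--1611. arXiv:1212.4201.

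\bibitem{FK} M. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. \emph{J. Algorithms} 21 (1996), 618--628.

\bibitem{fast} Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time. Preprint, arXiv:2612.11633, 2026.

\bibitem{Sage} E. Petersen, N. Youngs, R. Kruse, D. Miyata, R. Garcia and L. D. Garc\'ia Puente. Neural ideals in SageMath. arXiv:1609.09602, 2016.

\bibitem{Ribas} V. Ribas Ripoll. Canonical forms of one-hot codes via blocker projections. arXiv:2606.11979, 2026.

\bibitem{dCM} A. de Colnet and P. Marquis. On the complexity of enumerating prime implicants from decision-DNNF circuits. \emph{Proc. IJCAI}, 2022. arXiv:2301.13328.

\bibitem{EH} A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. \emph{Inform. and Comput.} 82 (1989), 231--246.

\bibitem{JRSW} S. Jukna, A. Razborov, P. Savick\'y and I. Wegener. On P versus NP$\,\cap\,$co-NP for decision trees and read-once branching programs. \emph{Comput. Complexity} 8 (1999), 357--370.

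\bibitem{CH} Y. Crama and P. L. Hammer. \emph{Boolean Functions: Theory, Algorithms, and Applications}. Cambridge University Press, 2011.

\bibitem{Bshouty} N. H. Bshouty. Exact learning Boolean functions via the monotone theory. \emph{Inform. and Comput.} 123 (1995), 146--153.

\bibitem{BI} J. C. Bioch and T. Ibaraki. Complexity of identification and dualization of positive Boolean functions. \emph{Inform. and Comput.} 123 (1995), 50--63.

\bibitem{GK} V. Gurvich and L. Khachiyan. On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions. \emph{Discrete Appl. Math.} 96--97 (1999), 363--373.

\bibitem{LW} N. Littlestone and M. K. Warmuth. The weighted majority algorithm. \emph{Inform. and Comput.} 108 (1994), 212--261.

\bibitem{FSSW} Y. Freund, R. E. Schapire, Y. Singer and M. K. Warmuth. Using and combining predictors that specialize. \emph{Proc. STOC}, 1997, 334--343.

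\bibitem{PPZ} R. Paturi, P. Pudl\'ak and F. Zane. Satisfiability coding lemma. \emph{Proc. FOCS}, 1997, 566--574.

\bibitem{RMS} A. Ruys de Perez, L. F. Matusevich and A. Shiu. Neural codes and the factor complex. \emph{Adv. in Appl. Math.} 114 (2020), 101977.

\bibitem{EG} T. Eiter and G. Gottlob. Identifying the minimal transversals of a hypergraph and related problems. \emph{SIAM J. Comput.} 24 (1995), 1278--1304.

\bibitem{KKW} Y. Kobayashi, K. Kurita and K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

\end{thebibliography}

\end{document}
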